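# The Exact Approximability of Residual Risk in Two-Stage Placement and Operation of Dynamic Thermal Rating with Braess Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract—** Dynamic thermal rating (DTR) sensors can be placed on a few lines and then switched on or off in each system state to reduce cascading failure risk. In the sampling weight model of Long et al., an operating sensor multiplies the risk of each failure chain by a weight, and weights above one produce the Braess paradox. Existing two-stage guarantees concern the risk that is removed, and they rely on submodularity, which such weights destroy. This paper asks how much risk an efficient planner must leave, and answers the question exactly. For every operation budget and weight range, we give an explicit curve $\Gamma$. If the best plan leaves a fraction $t$ of the risk, a polynomial-time algorithm leaves at most $\Gamma(t)+\varepsilon$ in expectation, and reaching $\Gamma(t)-\varepsilon$ is NP-hard. Service life limits do not change the curve. With the paradox, there is a sharp threshold on $t$, exponentially small in the budget, above which no fixed fraction of the risk can be removed efficiently. Without it, the residual risk obeys a power law whose optimal exponent we determine.

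## I. Introduction

A cascading failure spreads when the loss of one line overloads others. Dynamic thermal rating (DTR) counters this by raising line ratings when the weather permits. Sensors are costly and wear out, so a planner must decide both where to install them and when to operate them.

Long et al. [1] formulated this decision as two-stage submodular optimization (TSSO). They evaluate a plan on a database of failure chains, reweighting each chain by a product with one factor per operating sensor. Their greedy algorithm has a guarantee on the mitigated risk, stated through a curvature and an instance-dependent error term.

Guarantees of this kind leave two gaps. First, they say little about the risk that remains. If the best plan removes 99% of the risk, a $(1-1/\mathrm e)$-approximation may leave 37%.

Second, the factors can exceed one. Protecting a line makes every chain in which that line survives more likely, so an extra sensor can increase the total risk. This is the Braess paradox observed in [1]. The mitigated risk is then neither monotone nor submodular.

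We therefore ask: *if the best plan leaves a fraction $t$ of the risk, what fraction can be reached in polynomial time, and what does the Braess paradox cost?* The contributions are as follows.

1) We determine the answer $\Gamma(t)$ for every $t$, every operation budget $k$ and every weight range $[\theta,\Theta]$ (Theorems 1 and 2). The algorithm runs in polynomial time even when $k$ is part of the input, and it enforces service life limits at no loss.

2) We prove a selection lemma (Lemma 5). From independently available sensors, one can choose a budgeted subset that is as good as a truncated Poisson sample, although that sample may use a sensor repeatedly. The lemma needs neither monotonicity nor submodularity.

3) We find the exact threshold at which the Braess paradox makes mitigation intractable (Corollary 1). For example, take three operating sensors and weights in $[1/2,5/4]$. Removing any fixed fraction of the risk is NP-hard even when $7/32$ of it is removable, and this fails for every constant larger than $7/32$.

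4) Without the paradox, we obtain the bound $t^\beta$ with the best possible exponent (Corollary 2). As $k$ grows, $\beta$ tends to $(1-\theta)/\ln(1/\theta)$.

## II. Preliminaries

### A. Two-stage optimization and Poisson rounding

Balkanski et al. [2] introduced TSSO. They rounded a relaxation with separate variables for the two stages, obtaining a ratio that approaches $1-1/\mathrm e$ for large $k$. Stan et al. [3] obtained $(1-\mathrm e^{-2})/2$ for every $k$. Nikolaou et al. [4] obtained $(1-1/\mathrm e)(1-\mathrm e^{-k}k^k/k!)$ for weighted threshold potentials. In one stage, Sviridenko et al. [5] treat both submodular maximization and supermodular minimization, but their minimization ratio diverges as the curvature tends to one. All these results assume monotone objectives.

The closest tight results are those of Dudycz et al. [6] and Barman et al. [7] on concave coverage. In our terms, they give the optimal mitigation ratio $(1-\mathrm e^{\theta-1})/(1-\theta)$ for one stage with weights in $\{\theta,1\}$. Our hardness proof follows their version of Feige's reduction [8], adding a second stage and harmful weights. The idea of optimizing the value of a Poisson rounding directly comes from Dughmi et al. [9].

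In one stage, convexity allows independent choices to be replaced by Poisson variables [7]. That argument does not directly handle an operation budget, because sensors then compete for slots. Contention resolution schemes manage this competition with optimal marginal probabilities [10], [11], or with lower-tail bounds at half the fractional value [12]. Our objective requires a tight bound on products with factors on both sides of one, which Lemma 5 supplies.

### B. Truncated Poisson generating function

**Definition 1.** Let $N_\lambda$ be Poisson with mean $\lambda>0$, and put $p_j=\Pr(N_\lambda=j)$ and $q_j=\Pr(N_\lambda\ge j)$. For $u\ge0$ and an integer $b\ge0$, define

$$G_b(\lambda,u)=\mathbb E\,u^{\min(b,N_\lambda)},\qquad F_b=\sum_{j=0}^{b}p_ju^j,\qquad \tau_b=\frac{b\,q_{b+1}}{\lambda},$$

with $0^0=1$ and $F_{-1}=0$.

The polynomial $G_b(\lambda,\cdot)$ has nonnegative coefficients, so it is convex on $[0,\infty)$.

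**Lemma 1.** We have $0\le\tau_b\le q_b$. For $b\ge1$,

$$G_b=F_{b-1}+q_bu^b,\qquad G_{b-1}=F_{b-1}+q_bu^{b-1},\tag{1}$$

$$\partial_\lambda G_b=uG_{b-1}-G_b=(u-1)F_{b-1},\qquad \partial_uG_b=\lambda\,(F_{b-1}+\tau_bu^{b-1}).\tag{2}$$

**Proof:** Splitting on the event $N_\lambda\ge b$ gives (1). The derivative in $\lambda$ follows from $\frac{d}{d\lambda}\mathbb E\phi(N_\lambda)=\mathbb E[\phi(N_\lambda+1)-\phi(N_\lambda)]$. For the derivative in $u$, apply $jp_j=\lambda p_{j-1}$ to $\partial_uG_b=\sum_{j=1}^bjp_ju^{j-1}+bq_{b+1}u^{b-1}$. The same identity gives $\tau_b=\sum_{j\ge b}\frac b{j+1}p_j\le q_b$. □

### C. Label cover

**Definition 2.** An $h$-ary label cover instance is a regular $h$-uniform hypergraph $(V,E)$ with maps $\pi_{f,v}:[L]\to[Q]$ for $v\in f\in E$. A labeling $\sigma:V\to[L]$ *strongly satisfies* $f$ if the $h$ values $\pi_{f,v}(\sigma(v))$ all agree. It *weakly satisfies* $f$ if two of them agree.

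**Lemma 2.** ([7, Proposition 3.2]) For fixed $h\ge2$ and $\kappa>0$, and every sufficiently large constant $Q$, it is NP-hard to distinguish the following cases:

- Some labeling strongly satisfies every hyperedge.
- No labeling weakly satisfies more than a $\kappa$ fraction of the hyperedges.

## III. Residual Risk Model

### A. Sampling weights and plans

There are $n$ lines, forming a set $S_{\rm L}$, and $m$ system states. State $i$ has an explicit list $M^i$ of failure chains. Chain $c$ has original risk $r_c\ge0$, normalized so that $\sum_i\sum_{c\in M^i}r_c=1$. By the sampling weight technique [1], [13], operating DTR on a set $T$ in state $i$ leaves the risk

$$R_i(T)=\sum_{c\in M^i}r_c\prod_{e\in T}w_{ce}.\tag{3}$$

Here $w_{ce}$ is the likelihood ratio of the history of line $e$ in chain $c$, with and without DTR. All data are rational, and $w_{ce}\in[\theta,\Theta]$ for fixed rationals $0\le\theta<1\le\Theta$.

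The Braess paradox is possible exactly when $\Theta>1$. For instance, take one chain and two lines with weights $\theta$ and $\Theta$. The second line increases the risk. It also raises the benefit of the first from $1-\theta$ to $\Theta(1-\theta)$, which violates submodularity. The objective in [1] includes an additional indicator that depends on the previous iterate of the algorithm. We study the risk (3) itself.

Let $1\le k\le\ell\le n$. A *plan* consists of a placement $S$ with $|S|\le\ell$ and schedules $T_i\subseteq S$ with $|T_i|\le k$. To model service life, we also require each line $e$ to belong to at most $d_e$ schedules, for a given integer $d_e$. Taking $d_e=m$ removes this requirement.

The *residual risk* of a plan is $\sum_iR_i(T_i)$. Its minimum is denoted by $t^*$, and $\theta^k\le t^*\le1$.

### B. The residual risk curve

For $z=0,\dots,k$, let

$$a_z=\theta^z\Theta^{k-z},\qquad \bar a_z=\frac{z\theta+(k-z)\Theta}{k}.$$

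These are the product and the average of $k$ extreme weights, of which $z$ equal $\theta$.

**Definition 3.** For $t\in[\theta^k,1]$, let

$$\Gamma(t)=\max_{Z:\ \mathbb E a_Z\le t}\ \ \min_{0\le b\le k}\ \mathbb E\,G_b(k,\bar a_Z),\tag{4}$$

where $Z$ ranges over random variables with values in $\{0,\dots,k\}$.

This is a linear program in the distribution of $Z$. It can be read as follows. The best plan coordinates $k$ sensors and obtains their product $a_Z$. An efficient planner can only count on a Poisson number of uncoordinated sensors, each of mean weight $\bar a_Z$, and may stop after $b$ of them.

**Lemma 3.** $\max\{t,\mathrm e^{-k}\}\le\Gamma(t)\le1$.

**Proof:** We have $G_0=1$ and $G_b(k,u)\ge \mathrm e^{-k}$. To see that $\Gamma(t)\ge t$, take $k$ independent $\{\theta,\Theta\}$-valued variables of mean $t^{1/k}$, and let $Z$ count those equal to $\theta$. Then $\mathbb Ea_Z=t$. By Jensen's inequality, $\mathbb EG_b(k,\bar a_Z)\ge G_b(k,t^{1/k})\ge t$ for all $b\le k$. □

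## IV. Poisson Surrogate Solving Algorithm

### A. Solving algorithm design

First we make all weights extreme. For each chain $c$, replace the numbers $w_{ce}$ by independent $\{\theta,\Theta\}$-valued variables with these means. This leaves (3) unchanged and gives

$$R_i(T)=\int\prod_{e\in T}\omega_e\,d\mu_i(\omega).$$

Each $\mu_i$ is a mixture of product measures on $\{\theta,\Theta\}^{S_{\rm L}}$, and the total masses of the $\mu_i$ sum to one.

Let $\mathcal P$ be the polytope of pairs $(x,y)$ satisfying

$$0\le y_{ie}\le x_e\le1,\qquad\sum_ex_e\le\ell,\qquad\sum_ey_{ie}\le k,\qquad\sum_iy_{ie}\le d_ex_e.$$

For $0\le b\le k$, define the surrogate function

$$\Phi_b(y)=\sum_i\int G_b\Big(k,\ 1+\frac1k\sum_ey_{ie}(\omega_e-1)\Big)\,d\mu_i.\tag{5}$$

On $\mathcal P$, the second argument of $G_b$ is a convex combination of $1$ and the $\omega_e$. Hence $\Phi_b$ is convex on $\mathcal P$. Also, $\Phi_b(0)=1$.

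The next procedure chooses a schedule from a set $A$ of available lines. It updates a Poisson mean $\lambda$ through the equation

$$\mathbb E(N_\Lambda-b)_++s\Pr(N_\Lambda\ge b)=\mathbb E(N_\lambda-b)_+ .\tag{6}$$

The left side is the expected excess over the budget when a Bernoulli variable of mean $s$ is added to $N_\Lambda$. For $b\ge1$, it increases strictly from $0$ to $\infty$ with $\Lambda$. So (6) has a unique root $\Lambda(s)>0$.

> **Procedure Select**$(\mu,y,A,b)$
>
> Set $T=\emptyset$, $U=\{e:y_e>0\}$ and $\lambda=k$. While $b>0$ and $U\ne\emptyset$, repeat:
>
> 1) Put $u_0=1+\lambda^{-1}\sum_{e\in U}y_e(\omega_e-1)$. Compute $D=\int u_0^{b-1}(u_0-1)\,d\mu$, and $D_e=\int u_0^{b-1}(\omega_e-1)\,d\mu$ for $e\in U$.
> 2) If $D\ge0$, decrease $b$ by one and start the next iteration.
> 3) Choose $e\in U$ minimizing $D_e$. Replace $\lambda$ by $\Lambda(y_e)$ and delete $e$ from $U$.
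> 4) If $e\in A$, add $e$ to $T$, decrease $b$ by one, and replace $d\mu$ by $\omega_e\,d\mu$.
>
> Return $T$.

> **Procedure Round**$(x,y,b)$
>
> 1) Put each line $e$ in $S$ independently with probability $x_e$.
> 2) Independently for each $e\in S$, make $e$ available to at most $d_e$ states, including state $i$ with probability $y_{ie}/x_e$.
> 3) Let $A_i$ be the set of lines available to state $i$. Set $T_i=\text{Select}(\mu_i,y_i,A_i,b)$.

Step 2 of Round uses systematic sampling. Lay half-open intervals of lengths $y_{ie}/x_e$ end to end inside $[0,d_e)$, and take those that meet a uniformly shifted copy of $\mathbb Z$.

The output of Round satisfies every constraint except possibly $|S|\le\ell$. For each $i$, the events $e\in A_i$ are independent and have probabilities $y_{ie}$.

> **Algorithm 1** (accuracy $0<\varepsilon<1$; put $\xi=\varepsilon/3$)
>
> 1) If $\ell<\xi^{-3}$, compute an optimal plan and stop.
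> 2) Minimize $\Phi_b(y)$ over $0\le b\le k$ and $(x,y)\in\mathcal P$.
> 3) Run Round$((1-\xi)x,(1-\xi)y,b)$ once, and run Round$(x,y,b)$ independently $2k+2$ times.
> 4) Return the best among the feasible outputs and the empty plan.

### B. Performance analysis

**Lemma 4.** The minimum in step 2 of Algorithm 1 is at most $\Gamma(t^*)$.

**Proof:** Let $(x^*,y^*)\in\mathcal P$ be the indicator vector of an optimal plan with schedules $T_i^*$. Draw $(i,\omega)$ according to the measures $\mu_i$. Extend the list $(\omega_e)_{e\in T_i^*}$ to length $k$ with independent $\{\theta,\Theta\}$-valued variables of mean one, and let $Z$ count its entries equal to $\theta$. Then

$$\mathbb Ea_Z=t^*,\qquad \mathbb E[\bar a_Z\mid i,\omega]=1+\frac1k\sum_{e\in T_i^*}(\omega_e-1).$$

By Jensen's inequality, $\Phi_b(y^*)\le\mathbb EG_b(k,\bar a_Z)$ for every $b$. Minimize over $b$ and apply (4). □

**Lemma 5 (Selection).** Let $\mu$ be a finite measure on $\{\theta,\Theta\}^{S_{\rm L}}$, and let $y\in[0,1]^{S_{\rm L}}$ satisfy $\sum_ey_e\le k$. Suppose $A$ contains each $e$ independently with probability $y_e$. Then Select returns $T\subseteq A$ with $|T|\le b$ and

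$$\mathbb E\int\prod_{e\in T}\omega_e\,d\mu\ \le\ \int G_b\Big(k,\ 1+\frac1k\sum_ey_e(\omega_e-1)\Big)\,d\mu .$$

The proof is in Appendix A. Summing over the states shows that Round$(x,y,b)$ has expected risk at most $\Phi_b(y)$.

**Lemma 6.** For $0<\zeta<1$, step 2 of Algorithm 1 and Round can be implemented in time polynomial in the input size and $\log(1/\zeta)$, at an additive cost of at most $\zeta$ in the bound on expected risk.

**Proof:** Within one chain, the $\omega_e$ are independent. Every required integral therefore reduces to moments of order at most $k$ of a sum of independent two-valued variables, possibly after conditioning on one of them. The binomial formula computes these moments one line at a time. Accepting $e$ simply multiplies each $r_c$ by $w_{ce}$.

In (5), replace the Poisson probabilities by nonnegative rational approximations. The resulting function is convex on $\mathcal P$. Its values and gradients are computable in polynomial time and are at most exponentially large. The ellipsoid method [14] therefore minimizes it to the required accuracy.

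In Select, the quantities $D$ and $D_e$ are exact rationals whenever $\lambda$ is rational. Only the root of (6) needs approximation. Use bisection to obtain a rational upper bound within $2^{-B}$. This takes polynomially many bits, because the left side of (6) has derivative at least $\mathrm e^{-\Lambda}\Lambda^b/b!$ and only $\Lambda\ge2^{-B-1}$ need be examined.

Rounding upward preserves the condition $\lambda\ge\sum_{e\in U}y_e$ used in Appendix A. By (2), the derivative of $G_b(\lambda,u_0)$ in $\lambda$, with $y$ fixed, is $-\tau_bu_0^{b-1}(u_0-1)$. Its absolute value is at most $\Theta^k$, and the mass of $\mu$ grows by a factor of at most $\Theta^k$. The total error in the induction of Appendix A is thus at most $n\Theta^{2k}2^{-B}$, so a polynomial $B$ suffices. □

**Theorem 1.** For fixed $\varepsilon$, Algorithm 1 runs in polynomial time, with $k$ part of the input. It returns a plan of expected residual risk at most

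$$\min\{\Gamma(t^*)+\varepsilon,\ 3\,\Gamma(t^*)\}.$$

**Proof:** Write $\Gamma=\Gamma(t^*)$. If $\ell<\xi^{-3}$, enumerate the placements. For each, run a dynamic program over the states that records how often each sensor has been used. There are at most $(m+1)^\ell$ usage vectors, so this takes polynomial time. The result has risk $t^*\le\Gamma$ by Lemma 3.

Otherwise, apply Lemma 6 with $\zeta=\min\{\xi,\mathrm e^{-k}/4\}$. By convexity, $\Phi_b((1-\xi)y)\le\Phi_b(y)+\xi$. In the scaled run, Chebyshev's inequality gives $\Pr(|S|>\ell)\le1/(\xi^2\ell)\le\xi$. On that event we can use the empty plan, whose risk is one. By Lemmas 4 and 5, the expected risk is at most $\Gamma+2\xi+\zeta\le\Gamma+\varepsilon$.

A sum of independent Bernoulli variables with integer mean has that mean as a median [15]. Increasing the $x_e$ until they sum to $\ell$ shows that each unscaled run is feasible with probability at least $1/2$. Risk is nonnegative, so a run conditioned on feasibility has expected risk at most $2(\Gamma+\zeta)$. Taking the first feasible run, or else the empty plan, gives expected risk at most $2(\Gamma+\zeta)+4^{-k-1}$. This is at most $3\Gamma$, because $\Gamma\ge \mathrm e^{-k}$. □

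## V. Optimality and the Cost of the Braess Paradox

### A. Matching hardness

**Theorem 2.** Fix $k$, $t\in[\theta^k,1]$ and $\varepsilon>0$. There is a polynomial-time reduction from an NP-hard problem whose yes-instances have $t^*\le t$ and whose no-instances have $t^*\ge\Gamma(t)-\varepsilon$. It uses no service life limits and only the weights $\theta$, $1$ and $\Theta$.

**Proof:** Put $\xi=\varepsilon/4$, and let $Z$ attain (4). Move a little probability to $z=k$, where $a_z$ is smallest, to make the distribution rational. We then have $\mathbb Ea_Z\le t$ and $\min_b\mathbb EG_b(k,\bar a_Z)\ge\Gamma(t)-\xi$.

The sequence $g(j)=\mathbb E\,\bar a_Z^{\,j}$ is convex, and $g(0)=1$. Let $b$ minimize it on $\{0,\dots,k\}$, and put $\psi(j)=g(\min(j,b))$. Then $\psi$ is convex, nonincreasing and $[0,1]$-valued. Moreover,

$$g(j')\ge\psi(j)\ \text{ whenever } j'\le\min(j,k),\qquad \mathbb E\psi(N_k)\ge\Gamma(t)-\xi.\tag{7}$$

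For $h>k$, let $H(j)=\mathbb E\psi(\mathrm{Bin}(j,k/h))$. Its first and second differences are positive multiples of averages of those of $\psi$. Hence $H$ is also convex and nonincreasing. By Poisson convergence, we can fix $h$ with $H(h)\ge\Gamma(t)-2\xi$. Take an instance from Lemma 2 with this $h$ and with $\kappa=\xi^3/h^2$.

*Construction.* The lines are the pairs $(v,\sigma)\in V\times[L]$, and $\ell=|V|$. States and chains are the outcomes of the following experiment, and $r_c$ is the probability of the complete outcome.

- A state consists of a uniform hyperedge $f$ and independent uniform $k$-subsets $K_1,\dots,K_Q$ of $f$.
- A chain of that state consists of an independent draw of $Z$ and, given $Z$, independent uniform $Z$-subsets $J_\alpha\subseteq K_\alpha$.

Call $(v,\sigma)$ *live* in the state if $v\in f$ and $v\in K_\alpha$, where $\alpha=\pi_{f,v}(\sigma)$. A live line has weight $\theta$ if $v\in J_\alpha$, and weight $\Theta$ otherwise. All other lines have weight one. Since $h$ and $Q$ are constants, the construction has polynomial size.

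*Completeness.* Place the lines of a labeling that strongly satisfies every hyperedge. In each state, the $h$ placed lines at $f$ have a common projection $\alpha$, so exactly $k$ of them are live. Operating these gives each chain the product $a_Z$. The residual risk is $\mathbb Ea_Z\le t$.

*Soundness.* Take any plan for a no-instance. Let $n_f$ be the number of placed lines at vertices of $f$. By regularity, $\mathbb E_fn_f\le h$. Call $f$ *matched* if two placed lines at different vertices of $f$ have the same projection.

At most a $\xi$ fraction of the hyperedges have $n_f>h/\xi$. Now label each vertex by a uniformly random placed line at that vertex, or arbitrarily if there is none. A matched hyperedge with $n_f\le h/\xi$ is weakly satisfied with probability at least $(\xi/h)^2$. By the choice of $\kappa$, such hyperedges form at most a $\xi$ fraction. In total, at most a $2\xi$ fraction are matched.

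Fix an unmatched $f$, and group its placed lines by projection. Group $\alpha$ has some size $n_\alpha$ and lies at a single vertex. The number of live placed lines is therefore $X=\sum_\alpha n_\alpha B_\alpha$, where the $B_\alpha$ are independent Bernoulli variables of mean $k/h$.

Given the state and $Z$, all lines of a live group share one weight. These weights are independent across groups and have mean $\bar a_Z$. Suppose the schedule uses $j_\alpha$ lines of each live group $\alpha$. By Jensen's inequality in each group and (7), its risk conditional on the state is at least

$$\mathbb E\prod_\alpha\bar a_Z^{\,j_\alpha}=g\Big(\sum_\alpha j_\alpha\Big)\ge\psi(X).$$

The variable $n_\alpha B_\alpha$ is supported on the endpoints of $[0,n_\alpha]$. Replacing it by an independent $\mathrm{Bin}(n_\alpha,k/h)$ variable, which has the same mean, cannot increase the expectation of a convex function. Thus $\mathbb E\psi(X)\ge H(n_f)$. Since $0\le H\le1$, the residual risk is at least

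$$\mathbb E_fH(n_f)-2\xi\ \ge\ H(h)-2\xi\ \ge\ \Gamma(t)-\varepsilon.\qquad\square$$

Consequently, unless NP = RP, no randomized polynomial-time algorithm has expected risk at most $\Gamma(t)-\varepsilon$ on all instances with $t^*\le t$. This follows from Theorem 2 with $\varepsilon/2$ and Markov's inequality.

### B. The two regimes

For $\Theta>1$, let $\chi=(\Theta-1)/(\Theta-\theta)$. Let $\hat a$ be the piecewise linear interpolation of $a_0,\dots,a_k$. Define the *Braess threshold* as

$$t_{\rm B}=\hat a(k\chi).$$

**Corollary 1.** Let $\Theta>1$. Then $\Gamma(t)=1$ if and only if $t\ge t_{\rm B}$. Moreover, $t_{\rm B}<1$ for $k\ge2$, and $t_{\rm B}$ is exponentially small in $k$.

**Proof:** The function $\hat a$ is convex and nonincreasing, and

$$\mathbb E\bar a_Z=1-(\Theta-\theta)\Big(\frac{\mathbb EZ}{k}-\chi\Big).$$

If $t\ge t_{\rm B}$, take $Z$ of mean $k\chi$ supported on $\lfloor k\chi\rfloor$ and $\lceil k\chi\rceil$. It is feasible in (4), and $\mathbb E\bar a_Z=1$. Jensen's inequality gives $\mathbb EG_b(k,\bar a_Z)\ge1$ for all $b$.

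If $t<t_{\rm B}$, a maximizer in (4) satisfies $\hat a(\mathbb EZ)\le t<\hat a(k\chi)$. Hence $\mathbb EZ>k\chi$ and $\mathbb E\bar a_Z<1$. The choice $b=1$ then gives $\Gamma(t)<1$.

For $Z\sim\mathrm{Bin}(k,\chi)$ we have $\mathbb Ea_Z=1$. When $k\ge2$, the function $\hat a$ is not affine, so Jensen's inequality is strict and $t_{\rm B}<1$. If $\theta>0$, then $t_{\rm B}\le(\Theta/\theta)(\theta^\chi\Theta^{1-\chi})^k$, where $\theta^\chi\Theta^{1-\chi}<\chi\theta+(1-\chi)\Theta=1$. If $\theta=0$, then $t_{\rm B}=0$ once $k\chi\ge1$. □

Thus, however close $\Theta>1$ is to one, large budgets admit instances where almost all risk is removable but removing 1% is NP-hard. At $\Theta=1$ the behavior is different.

**Corollary 2.** Let $\Theta=1$ and $\theta>0$, and define

$$\beta=\frac{\ln G_k\big(k,\ 1-(1-\theta)/k\big)}{\ln\theta}.$$

Then $\Gamma(t)\le t^\beta$, with equality at $t=\theta$. As $k\to\infty$, $\beta\to(1-\theta)/\ln(1/\theta)$.

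**Proof:** Here $\bar a_z=1-z(1-\theta)/k\le1$, so $b=k$ attains the minimum in (4). Since $1>G_k(k,\bar a_1)\ge\bar a_1^{\,k}\ge\theta$, we have $0<\beta\le1$.

Lemma A1 in Appendix B gives $G_k(k,\bar a_z)\le G_k(k,\bar a_1)^z=a_z^\beta$. By concavity, every feasible $Z$ has $\mathbb Ea_Z^\beta\le t^\beta$. The constant $Z=1$ gives equality at $t=\theta$.

Finally, $\min(k,N_k)/k\to1$ in probability, so $G_k(k,\bar a_1)\to \mathrm e^{\theta-1}$. □

## VI. Case Studies

The values below are evaluations of the formulas above, not grid simulations. The budgets $k=3$ and $k=4$ are those used in [1].

### A. Residual risk without the paradox

Take $k=4$, $\theta=1/2$ and $\Theta=1$. The five points $(a_z,G_4(4,\bar a_z))$ lie in concave position, so $\Gamma$ interpolates them linearly. Table I compares $\Gamma$ with the residual risk certified by constant mitigation ratios. The ratios of [2] and [4] are below $1-1/\mathrm e$.

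**Table I. Guaranteed residual risk**

| Optimum $t^*$ | 1/2 | 1/4 | 1/8 | 1/16 |
|---|---|---|---|---|
| Mitigation ratio $(1-\mathrm e^{-2})/2$ [3] | 0.784 | 0.676 | 0.622 | 0.595 |
| Mitigation ratio $1-1/\mathrm e$ | 0.684 | 0.526 | 0.447 | 0.407 |
| $\Gamma(t^*)$ | 0.658 | 0.417 | 0.255 | 0.151 |

For $\theta=1/2$, the exponent $\beta$ is about $0.55$, $0.57$, $0.59$ and $0.60$ for $k=1,2,3,4$, and it tends to about $0.72$.

### B. Impact of the paradox

Table II lists the Braess threshold. With twelve operating sensors and weights in $[0.5,1.5]$, for example, removing any fixed fraction of the risk is NP-hard even when 82% is removable.

**Table II. Braess threshold $t_{\rm B}$ for $\theta=1/2$**

| | $k=3$ | $k=4$ | $k=12$ |
|---|---|---|---|
| $\Theta=1.1$ | 0.968 | 0.932 | 0.648 |
| $\Theta=1.25$ | 0.781 | 0.781 | 0.373 |
| $\Theta=1.5$ | 0.750 | 0.563 | 0.178 |

## VII. Conclusion

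The curve $\Gamma$ gives the exact residual risk attainable in polynomial time in the two-stage sampling weight model. Service life limits leave it unchanged, while harmful weights turn a power law into a sharp threshold. The algorithm applies to every database of the form (3). The hardness result is a worst-case statement about such databases, and we do not claim that its instances arise from a power flow simulation. Whether network physics permits a better curve remains open.

## Appendix

### A. Proof of Lemma 5

Consider the start of an iteration with data $(U,\mu,\lambda,b)$, where $\lambda>0$ and $\lambda\ge\sum_{e\in U}y_e$. Membership in $A$ has not yet been examined for any line of $U$. Let $T'$ be the set of lines accepted from this point on. We prove, by induction on $|U|+b$, that

$$\mathbb E\int\prod_{e\in T'}\omega_e\,d\mu\le\int G_b(\lambda,u_0)\,d\mu.\tag{8}$$

The lemma is the case of the first iteration.

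If $b=0$ or $U=\emptyset$, both sides equal the mass of $\mu$. Otherwise, (1) gives $\int(G_b-G_{b-1})\,d\mu=q_bD$. So if $D\ge0$, the claim follows from the induction hypothesis for $b-1$. Assume from now on that $D<0$.

*Step 1: the chosen line.* We have $\sum_{e\in U}y_eD_e=\lambda D$ and $\lambda\ge\sum_{e\in U}y_e$. Hence the minimizing line $e$ satisfies $D_e\le D<0$. Writing $w=\omega_e$, we obtain

$$\int u_0^{b-1}(w-1)\,d\mu\le0,\qquad\int u_0^{b-1}(w-u_0)\,d\mu\le0.\tag{9}$$

*Step 2: an interpolation.* For $0\le s\le y_e$, let $\Lambda=\Lambda(s)$ solve (6). Define $u=u(s)$ and $\Psi(s)$ by

$$\Lambda(u-1)=\lambda(u_0-1)-s(w-1),\tag{10}$$

$$\Psi(s)=s\,w\,G_{b-1}(\Lambda,u)+(1-s)\,G_b(\Lambda,u).$$

Both depend on $\omega$, while $\Lambda$ does not. Below, $p_j$, $q_j$, $\tau_j$, $F_j$ and $G_j$ are evaluated at $(\Lambda,u)$, and primes denote derivatives in $s$.

Implicit differentiation of (6) gives

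$$\Lambda'=\eta-1,\qquad\text{where}\quad\eta=\frac{sp_{b-1}}{q_b+sp_{b-1}}\in[0,1).$$

Since $\Lambda(0)=\lambda$, the quantity $\rho=\Lambda-\lambda+s$ is nonnegative.

By (10), $u$ is given by the formula for $u_0$, with $y_e-s$ in place of $y_e$ and $\Lambda\ge\lambda-s$ in place of $\lambda$. It is therefore a convex combination of $1$ and the weights, so $u\in[\theta,\Theta]$.

At $s=y_e$, the pair $(\Lambda,u)$ is exactly the pair $(\lambda,u_0)$ of the next iteration, and it satisfies the hypotheses of the induction. Conditioning on whether $e\in A$ bounds the left side of (8) by $\int\Psi(y_e)\,d\mu$. The right side equals $\int\Psi(0)\,d\mu$. It remains to prove that $\int\Psi'(s)\,d\mu\le0$.

*Step 3: the derivative.* Put

$$\delta=(1-\eta)(w-u)+\eta(w-1).$$

Differentiating (10) gives $(u-1)\Lambda'+\Lambda u'=-(w-1)$, and hence $\Lambda u'=-\delta$. By (2),

$$G_j'=-(w-1)F_{j-1}-\tau_ju^{j-1}\delta .$$

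Here and below, terms containing $\tau_0=0$ are omitted. By (1),

$$wG_{b-1}-G_b=(w-1)F_{b-1}+q_bu^{b-1}(w-u).$$

Combining these identities yields

$$\Psi'=q_bu^{b-1}(w-u)+s(w-1)(F_{b-1}-wF_{b-2})-\big[s\tau_{b-1}wu^{b-2}+(1-s)\tau_bu^{b-1}\big]\delta .$$

Now substitute

$$F_{b-1}-wF_{b-2}=p_{b-1}u^{b-1}-(w-1)F_{b-2},$$

$$q_b(w-u)+sp_{b-1}(w-1)=(q_b+sp_{b-1})\,\delta,$$

and write $w=u+(w-u)$ inside the square bracket. The result is

$$\Psi'=C\,u^{b-1}\delta-s(w-1)^2F_{b-2}-s\tau_{b-1}u^{b-2}(w-u)\delta,\tag{11}$$

where

$$C=(1-s)(q_b-\tau_b)+s(q_{b-1}-\tau_{b-1}).$$

The coefficient $C$ does not depend on $\omega$. It is nonnegative by Lemma 1, since $s\le1$.

*Step 4: the signs.* Here we use that the weights are extreme. If $w=\Theta$, then $w-u$, $w-1$ and $\delta$ are nonnegative along the whole path. If $w=\theta$, they are all nonpositive. In both cases $(w-u)\delta\ge0$.

Also, $u'=-\delta/\Lambda$, so $u-u_0$ has the sign opposite to that of $\delta$. Since $u,u_0\ge0$, this gives $(u^{b-1}-u_0^{b-1})\delta\le0$. Thus (11) implies

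$$\Psi'\le C\,u_0^{b-1}\delta.$$

Finally, (10) can be rearranged as

$$\Lambda\cdot(w-u)=\lambda(w-u_0)+\rho\,(w-1).$$

So $\delta$ is a linear combination of $w-u_0$ and $w-1$ whose coefficients are nonnegative and independent of $\omega$. By (9), $\int u_0^{b-1}\delta\,d\mu\le0$. Hence $\int\Psi'\,d\mu\le0$, which proves (8). □

### B. A product inequality

**Lemma A1.** If $s_1,s_2\ge0$ and $s_1+s_2\le1$, then

$$G_b(\lambda,1-s_1-s_2)\le G_b(\lambda,1-s_1)\,G_b(\lambda,1-s_2).$$

**Proof:** Write $X_b=G_b(\lambda,1-s_1)$, $Y_b=G_b(\lambda,1-s_2)$ and $\Delta_b=X_bY_b-G_b(\lambda,1-s_1-s_2)$. For $b\ge1$, Definition 1 gives

$$0\le X_b-(1-s_1)X_{b-1}\le s_1X_{b-1},\qquad 0\le Y_b-(1-s_2)Y_{b-1}\le s_2Y_{b-1}.$$

Multiplying these inequalities and using $\partial_\lambda G_b=uG_{b-1}-G_b$, we obtain

$$\partial_\lambda(X_bY_b)\ge(1-s_1-s_2)X_{b-1}Y_{b-1}-X_bY_b.$$

Therefore $\partial_\lambda(\mathrm e^\lambda\Delta_b)\ge(1-s_1-s_2)\,\mathrm e^\lambda\Delta_{b-1}$. We have $\Delta_0=0$, and every $\Delta_b$ vanishes at $\lambda=0$. Induction on $b$ gives $\Delta_b\ge0$. □
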